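# Learning Factor Graphs from Approximate Markov Blankets: Lower Bounds & Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how gracefully the learning of factor graphs can degrade when the Markov blankets of the data are only approximate. Suppose that the generating distribution is uniformly positive, and that the neighbors of an average variable predict it with log-loss within $\delta$ of what all other variables achieve. For every bounded-degree graph, we characterize the best achievable KL-divergence per variable by the information that metastable states on the graph can store. We show that this error vanishes with $\delta$ on a class of graphs, for all alphabets and positivity bounds, if and only if the class is hyperfinite. On $d$-dimensional grids, $d\ge2$, the optimal error is $\Theta((\log\frac1\delta)^{-1/(d-1)})$ for a suitable fixed alphabet and positivity bound. The estimator of Abbeel, Koller and Ng attains this rate from $1/\delta$ samples. No learner improves on it by more than a constant factor, even with exponentially many samples, unlimited time and an arbitrary hypothesis class. The same rate is the sharp modulus of stability of the Hammersley-Clifford theorem on grids.

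## 1 Introduction

The Hammersley-Clifford theorem reduces a global learning problem to local ones. If each variable of a positive distribution is independent of the rest given its neighbors in a graph, then the distribution factors over that graph. Abbeel, Koller and Ng (2005) turned this fact into a polynomial-time learning algorithm for factor graphs of bounded connectivity. Their algorithm selects Markov blankets by minimizing conditional entropy, and then computes canonical factors from local counts.

They also showed that the error degrades gracefully when the data does not come from the target class. Their bound (Theorems 5 and 13 of their paper) adds up the largest absolute log-entries of all canonical factors that the model misses, and there may be exponentially many of these. The algorithm itself judges a blanket by something much simpler, its excess conditional entropy. Their Lemma 10 shows that a small excess is enough for accurate local estimates. It is therefore natural to try to bound the global error by the average excess, which we call the *blanket defect*.

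In this paper, we determine how far that improvement can go, for their algorithm and for any other. We first show that the optimal error on any bounded-degree graph is given by one quantity, the *metastable capacity* of the graph, up to a polynomial change in the defect and a lower-order additive term.

We then estimate this quantity. If a class of graphs can be cut into bounded pieces by deleting an arbitrarily small fraction of the vertices, the improvement is possible. On every other bounded-degree class it is impossible. On expanders with $n$ vertices, for example, the defect can be $2^{-\Omega(n)}$ while the distribution has KL-divergence $\Omega(n)$ from every factor graph with factors of size at most $cn$.

Our main quantitative result concerns grids, the standard example of a bounded-degree structure with intractable inference. Here the optimal error per variable at defect $\delta$ is of order $(\log\frac1\delta)^{-1/(d-1)}$, and the canonical estimator achieves it. In two dimensions, halving the guaranteed error thus requires roughly squaring the defect. The lower bound embeds an expander code in the grid and protects its wires from thermal noise with only constant overhead.

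## 2 Preliminaries

### 2.1 Approximate Markov Blankets

Let $G$ be a graph on $n$ vertices with maximum degree at most $\Delta$. Let $N(i)$ be the set of neighbors of $i$, and let $N[i]=N(i)\cup\{i\}$. Each vertex carries a variable $X_i$ with $v\ge2$ values. A *Gibbs distribution on $G$* is a normalized product of positive factors whose scopes are cliques of $G$. Logarithms are natural unless marked otherwise, and $D_n(Q\|P)=\frac1nD(Q\|P)$.

A positive distribution $Q$ is *$\gamma$-positive* if $Q(x_i|x_{-i})\ge\gamma$ for all $i$ and $x$. This implies $Q(x_Y|x_Z)\ge\gamma^{|Y|}$ for all disjoint $Y,Z$.

**Definition 1** (Blanket defect). *The blanket defect of $Q$ is $\delta(Q)=\frac1n\sum_i\delta_i(Q)$, where*
$$\delta_i(Q)=H(X_i|X_{N(i)})-H(X_i|X_{-i}).$$
*We write $\mathcal Q_G(\delta)$ for the set of $\gamma$-positive $Q$ with $\delta(Q)\le\delta$.*

By the Hammersley-Clifford theorem (see Besag, 1974), $\mathcal Q_G(0)$ consists of Gibbs distributions on $G$.

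A *learner* is any randomized map from $m$ IID samples to a distribution $\tilde P$. It may depend on $G,\gamma$ and $\delta$.

**Definition 2** (Learning and approximation error). *$\mathrm{Err}_G(\delta,m)$ is the infimum of all $r$ such that some learner achieves $D_n(Q\|\tilde P)\le r$ with probability at least $0.9$ for every $Q\in\mathcal Q_G(\delta)$. Also,*
$$\mathrm{App}_G(\delta,k)=\sup_{Q\in\mathcal Q_G(\delta)}\ \inf_{P'}D_n(Q\|P'),$$
*where $P'$ ranges over normalized products of nonnegative factors with arbitrary scopes of size at most $k$.*

The distributions $P'$ include all Bayesian networks with fewer than $k$ parents per variable. Lower bounds on either error also apply to the symmetrized divergence used by Abbeel et al. (2005). Our upper bounds concern $D(Q\|\tilde P)$ only.

### 2.2 Metastable States

For a Gibbs distribution $P$ on $G$, define $\mathcal E(Q|P)=\frac1n\sum_i\mathcal E_i(Q|P)$, where
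$$\begin{aligned}\mathcal E_i(Q|P)&=\mathbb E_Q\,D\big(Q(\cdot|X_{-i})\,\|\,P(\cdot|X_{N(i)})\big)\\&=\delta_i(Q)+\mathbb E_Q\,D\big(Q(\cdot|X_{N(i)})\,\|\,P(\cdot|X_{N(i)})\big).\end{aligned}\tag{1}$$
All conditional distributions here are those of $X_i$.

**Definition 3** (Metastable capacity). *A $\delta$-state of $P$ is a $\gamma$-positive distribution $\mu$ with $\mathcal E(\mu|P)\le\delta$. The information of a finite family $(\mu_s)$ with a prior on $s$ is the mutual information between $s$ and $X\sim\mu_s$. The capacity $\mathrm{Cap}_G(\delta)$ is $\frac1n$ times the supremum of this information, over all Gibbs distributions $P$ on $G$ and all families of $\delta$-states of $P$.*

**Proposition 1.** *Every mixture of $\delta$-states of $P$ is a $\delta$-state of $P$, and belongs to $\mathcal Q_G(\delta)$.*

*Proof.* The inequalities $Q(x)\ge\gamma Q(x_{-i})$ are linear in $Q$. Moreover, $\mathcal E_i(Q|P)$ is the divergence between $Q(x)$ and $Q(x_{-i})P(x_i|x_{N(i)})$. Both are linear in $Q$, so $\mathcal E_i$ is convex. Finally, $\delta(Q)\le\mathcal E(Q|P)$ by Eqn. (1). □

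Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $n,\Delta$ | number of variables, degree bound |
| $v,\gamma$ | alphabet size, positivity bound |
| $m$ | number of samples |
| $Q,\tilde P$ | generating and learned distributions |
| $\delta(Q)$ | average excess entropy of the blankets |
| $\mathcal E(Q\mid P)$ | average divergence between single-variable conditionals |
| $\mathrm{Err},\mathrm{App},\mathrm{Cap}$ | learning error, approximation error and capacity, all per variable |

## 3 Parameter Estimation

In this section, $C$ denotes constants that depend only on $\Delta,v,\gamma$.

### 3.1 Canonical Factors from Approximate Blankets

Fix a default assignment $\bar x$. Let $\sigma_Ux$ agree with $x$ on $U$ and with $\bar x$ elsewhere. For a function $g$, put
$$\nabla_Sg(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}g(\sigma_Ux).$$
This vanishes if $g$ does not depend on some variable in $S$. By Möbius inversion,
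$$\sum_{S\ni i}\nabla_Sg(x)=g(x)-g(\bar x_i,x_{-i}).\tag{2}$$

For a nonempty clique $S$, let $S^+=\bigcup_{i\in S}N[i]$. The *canonical estimator* is the parameter learning algorithm of Abbeel et al. (2005), with clipped counts:

- For each nonempty clique $S$, compute the empirical marginal on $S^+$. Raise every entry below $\gamma^{|S^+|}$ to that value, and call the result $\hat Q_{S^+}$.
- Return $\tilde P\propto\prod_S\hat f_S$, where $\log\hat f_S=\nabla_S\log\hat Q_{S^+}$.

Their conditional probabilities can be replaced by joint ones, as here, because the normalization cancels in $\nabla_S$. The running time is $O(mn)$.

**Lemma 2.** *There is a constant $\gamma'\in(0,\gamma]$, depending only on $\Delta,v,\gamma$, such that $\tilde P$ is always $\gamma'$-positive. For $Q\in\mathcal Q_G(\delta)$,*
$$\mathbb E\,\mathcal E(Q|\tilde P)\le C\sqrt{\delta+1/m}.$$

*Proof.* Clipping gives $|\log\hat f_S|\le C$, which proves the first claim. It also gives
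$$\mathbb E\max_x|\log\hat f_S-\nabla_S\log Q_{S^+}|\le C/\sqrt m.$$

Let $\ell_j(x)=\log Q(x_j|x_{N(j)})$, and consider a set $Y\supseteq N[j]$ of bounded size. We have $I(X_j;X_{Y\setminus N[j]}|X_{N(j)})\le\delta_j$, and each assignment to $Y$ has probability at least $\gamma^{|Y|}$. As in Lemma 10 of Abbeel et al., Pinsker's inequality gives $|\log Q(x_j|x_{Y\setminus j})-\ell_j(x)|\le C\sqrt{\delta_j}$ for all $x$. Therefore
$$|\nabla_S\log Q_Y-\nabla_S\ell_j|\le C\sqrt{\delta_j}\qquad\text{whenever }j\in S\subseteq Y.\tag{3}$$

Now let $i\in S\subseteq N[i]$. If $S$ is a clique, Eqn. (3) with $Y=S^+$ compares its canonical factor with $\nabla_S\ell_i$. Otherwise, $S$ contains nonadjacent vertices $j,j'$, so $\nabla_S\ell_j=0$. Applying Eqn. (3) to both $i$ and $j$, with $Y$ the ball of radius two around $i$, gives $|\nabla_S\ell_i|\le C(\sqrt{\delta_i}+\sqrt{\delta_j})$. Summing over $S$ and using Eqn. (2), we find that
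$$\eta_i=\max_x\Big|\sum_{\text{cliques }S\ni i}\log\hat f_S(x)-\ell_i(x)+\ell_i(\bar x_i,x_{-i})\Big|$$
has expectation at most $C\big(m^{-1/2}+\sum_{j\in N[i]}\sqrt{\delta_j}\big)$.

Normalizing over $x_i$ gives $|\log\tilde P(x_i|x_{N(i)})-\ell_i(x)|\le2\eta_i$. Hence $\mathcal E_i\le\delta_i+2\eta_i$ by Eqn. (1). Average over $i$, using concavity of the square root and $\delta_i\le\log v$. □

### 3.2 Graceful Degradation

**Definition 4** (Separability). *$G$ is $(\epsilon,K)$-separable if deleting at most $\epsilon n$ vertices leaves components of size at most $K$. It is $(\epsilon,K,w)$-separable if, in addition, each component can be ordered so that at most $w$ edges join any prefix to the rest of the component. A class of graphs is hyperfinite if for each $\epsilon>0$ there is a $K$ such that all its members are $(\epsilon,K)$-separable.*

One can always take $w=\Delta K$.

**Theorem 3** (Canonical estimator: graceful degradation). *Let $G$ be $(\epsilon,K,w)$-separable and let $Q\in\mathcal Q_G(\delta)$. Then*
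$$\mathbb E\,D_n(Q\|\tilde P)\le C\epsilon+CK^2e^{Cw}(\delta+1/m)^{1/4}.$$

*Proof.* Fix a component $B$ and an assignment outside $B$. Let $p$ and $q$ be the resulting conditional distributions on $B$ under $\tilde P$ and $Q$. Write $\mathrm{Var}_i$ for the variance under $p$ given all variables except $i$. We first show, by the canonical path argument of Berger et al. (2005), that for every function $f$,
$$\mathrm{Var}_pf\le\tau\sum_{i\in B}\mathbb E_p\mathrm{Var}_if,\qquad\tau=K\gamma'^{-4w-1}.\tag{4}$$

For assignments $x,y$ to $B$, let $z^t=(y_{\le t},x_{>t})$ and $\bar z^t=(x_{\le t},y_{>t})$. At most $w$ vertices of the prefix have a neighbor in the suffix. If we reset these vertices to their defaults in all four assignments, then $p(x)p(y)=p(z^t)p(\bar z^t)$ by the Markov property. So for the original assignments,
$$p(x)p(y)\le\gamma'^{-4w}p(z^t)p(\bar z^t).$$
We also have $(f(x)-f(y))^2\le K\sum_t(f(z^{t-1})-f(z^t))^2$, and $(x,y)\mapsto(z^{t-1},\bar z^{t-1})$ is a bijection. Thus
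$$\mathrm{Var}_pf\le\tfrac K2\gamma'^{-4w}\sum_t\sum_zp(z)\max_a\big(f(z)-f(a,z_{-t})\big)^2.$$
Since $p(a|z_{-t})\ge\gamma'$, Eqn. (4) follows.

Take $f=\sqrt{q/p}$, and recall that $\mathrm{TV}(q,p)^2\le1-(\sum\sqrt{qp})^2\le D(q\|p)$ for any two distributions. Apply the first inequality on the left of Eqn. (4), and the second to the single-variable conditionals on the right. This gives
$$\mathrm{TV}(q,p)^2\le\tau\sum_{i\in B}\mathbb E_qD\big(q(\cdot|X_{B\setminus i})\,\|\,p(\cdot|X_{B\setminus i})\big).$$
Furthermore, $D(q\|p)\le\sum(q-p)\log\frac qp\le2K\log(1/\gamma')\,\mathrm{TV}(q,p)$. Averaging over the outside assignment under $Q$ yields
$$\mathbb E_QD(q\|p)\le CK\Big(\tau\sum_{i\in B}\mathcal E_i(Q|\tilde P)\Big)^{1/2}.\tag{5}$$

Expand $D(Q\|\tilde P)$ by the chain rule, with the deleted vertices first. They contribute at most $\epsilon n\log(1/\gamma')$. Given them, the components are independent under $\tilde P$. By convexity, each component therefore contributes at most the left side of Eqn. (5). Cauchy-Schwarz now gives $D_n(Q\|\tilde P)\le C\epsilon+CK\sqrt{\tau\mathcal E(Q|\tilde P)}$, and Lemma 2 finishes the proof. □

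On paths, $w=1$ and the resulting bound is polynomial in $\delta+1/m$. On grids it is only logarithmic, and on expanders it is vacuous. The rest of the paper shows that neither loss can be avoided.

## 4 Lower Bounds

### 4.1 The Optimal Error on an Arbitrary Graph

**Theorem 4** (Arbitrary graphs: error and capacity). *There is $C=C(\Delta,v,\gamma)$ such that for all $G,\delta,m$,*
$$\mathrm{Cap}_G(\delta)-\frac{\log m+4\log(nv)+3}{n}\ \le\ \mathrm{Err}_G(\delta,m)\ \le\ \mathrm{Cap}_G\big(C\sqrt{\delta+1/m}\big).\tag{6}$$
*Moreover, for $1\le k\le n$,*
$$\mathrm{App}_G(\delta,k)\ge\mathrm{Cap}_G(\delta)-\frac{k\log(env/k)+2}{n}.\tag{7}$$

*Proof.* For the upper bound we use the redundancy-capacity theorem (see Haussler, 1997). For a nonempty set $\mathcal M$ of distributions on a finite space, it states that $\min_R\sup_{\mu\in\mathcal M}D(\mu\|R)$ equals the supremum of the information of finite families from $\mathcal M$. By Lemma 2 and Markov's inequality, with probability at least $0.9$ the distribution $Q$ is a $C\sqrt{\delta+1/m}$-state of the canonical estimate. The learner returns the minimizing $R$ for the set of all such states.

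For the lower bounds, fix a family $(\mu_s)$ of $\delta$-states of one Gibbs distribution, with information $I$ and mean $\bar\mu$. Every distribution $R$ satisfies
$$\mathbb E_sD(\mu_s\|R)=I+D(\bar\mu\|R)\ge I.\tag{8}$$

Let $T=m(nv)^4$. Draw $s_1,\dots,s_T$ independently from the prior, and put $Q=\frac1T\sum_t\mu_{s_t}$. By Proposition 1, $Q\in\mathcal Q_G(\delta)$. Generate each sample by first choosing an index $t$. Condition on the chosen indices, the values $s_t$ at those indices, the samples and the learner's coins. The output $\tilde P$ is then fixed, while at least $T-m$ of the $s_t$ remain independent draws from the prior.

Let $R$ be the equal mixture of $\tilde P$ and the uniform distribution. Then
$$D(Q\|\tilde P)\ge D(Q\|R)-\log2\ge\frac1T\sum_{t\text{ not chosen}}D(\mu_{s_t}\|R)-\log(2T).$$
The second step applies the identity in Eqn. (8) to the uniform family $(\mu_{s_t})_t$, whose information is at most $\log T$.

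Each summand lies in $[0,nv]$. So the normalized sum has mean at least $(1-m/T)I\ge I-1$ and variance at most $(nv)^2/T\le\frac14$. By Chebyshev's inequality, it is at least $I-2$ with probability at least $\frac34$. Hence, for some fixed $Q$, the learner has $D(Q\|\tilde P)\ge I-\log T-3$ with probability at least $\frac34$. This proves Eqn. (6).

For Eqn. (7), associate with each $\mu_s$ the vector that lists its entropy and all its $k$-variable marginals. By Carathéodory's theorem, the mean of these vectors is a convex combination of at most $T'=\binom nkv^k+2$ of them. Let $Q$ be the corresponding mixture. It has the same $k$-variable marginals as $\bar\mu$, and $H(Q)\le\mathbb E_sH(\mu_s)+\log T'$. If $P'$ has factors of size at most $k$, then
$$D(Q\|P')=-H(Q)-\mathbb E_{\bar\mu}\log P'\ge H(\bar\mu)-H(Q)\ge I-\log T'.\qquad\square$$

Theorem 4 shows that, beyond a polynomial in $1/\delta$, additional samples are of little use until their number is exponential in $n$. It remains to find out which graphs have large capacity.

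### 4.2 Graphs That Are Not Hyperfinite

The graph is given to us, and it need not be an expander. We therefore build a code whose constraints sit on the edges of an arbitrary graph.

**Theorem 5** (Inseparable graphs: capacity). *Let $\Delta$ and $\epsilon\in(0,1)$ be given. There are $v,\gamma,C$ such that, for every $K\ge1$, every graph of degree at most $\Delta$ that is not $(\epsilon,K)$-separable satisfies*
$$\mathrm{Cap}_G(C2^{-K})\ge\epsilon/8.$$

*Proof.* Put $h=\epsilon/2$. Repeatedly delete from $G$ a nonempty set $S$ of at most $K$ vertices that has fewer than $h|S|$ remaining outside neighbors, together with those neighbors. At most $hn$ vertices are deleted as neighbors. Since $G$ is not $(\epsilon,K)$-separable, the final graph $G'$ has $n'>hn$ vertices. It has no isolated vertex.

We now work in $G'$. Write $\mathrm{vol}(S)$ for the sum of the degrees in $S$. If all components of $S$ have size at most $K$, then the number of edges meeting $S$ is at least
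$$\tfrac12(\mathrm{vol}(S)+h|S|).\tag{9}$$

*The model.* For a large integer $a$, set
$$\lambda=2^{1-2a},\quad\kappa=2^{\Delta-(a-1)h},\quad\theta=\kappa2^{-a\Delta},\quad v=2^{a\Delta},\quad\gamma=\lambda^\Delta\theta/v.$$
Give vertex $u$ a value $x_u\in\mathbb F_2^{a\deg u}$. All remaining bits, including those outside $G'$, are independent and uniform, and we ignore them. Each edge $e=uu'$ carries the constraint
$$M_{e,u}x_u=M_{e,u'}x_{u'},$$
where the matrices have $2a-1$ rows and are independent and uniformly random.

Let $V(x)$ count the violated constraints, and let $P\propto\lambda^{V}$. The assignments with $V=0$ form a linear space $\mathcal C$ of dimension at least $2a|E(G')|-(2a-1)|E(G')|\ge n'/2$.

Let $t(S)$ be the least number of vertices whose removal from $S$ leaves components of size at most $K$. With $\operatorname{supp}x=\{u:x_u\ne0\}$, define
$$\mu(x)\propto\lambda^{V(x)}\theta^{t(\operatorname{supp}x)}.\tag{10}$$
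Changing one variable changes $V$ by at most $\Delta$ and $t$ by at most one. So $P$ and $\mu$ are $\gamma$-positive.

*The support has small components.* Let $Z(S)$ be the total unnormalized weight in Eqn. (10) of the assignments with support $S$. The weight factors over the components of the support. Thus $\mu(S\text{ is a component})\le Z(S)$.

For a fixed $x$ with support $S$, the edges meeting $S$ are satisfied independently, each with probability $\lambda$. Each contributes a factor of expectation at most $2\lambda=2^{2-2a}$. Let $T\subseteq S$ attain $t(S)$. Applying Eqn. (9) to $S\setminus T$ gives
$$\mathbb EZ(S)\le\theta^{|T|}\,2^{a\,\mathrm{vol}(S)}\,2^{-(a-1)(\mathrm{vol}(S\setminus T)+h|S\setminus T|)}\le\kappa^{|S|}.$$
A vertex lies in at most $(e\Delta)^s$ connected sets of size $s$. Put $\zeta=e\Delta\kappa$, and take $a$ large enough that $\zeta\le\frac1{12}$. Then
$$\mathbb E\,\mu(u\text{ lies in a component of size at least }s)\le2\zeta^s.\tag{11}$$

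*Metastability.* Let $\Omega_u$ be the event that the component of $u$ in $\operatorname{supp}x\cup\{u\}$ has more than $K$ vertices. Outside $\Omega_u$, the exponent of $\theta$ does not depend on $x_u$, so $\mu$ and $P$ have the same conditional at $u$. The event depends only on $x_{-u}$, so $\gamma\mu(\Omega_u)\le\mu(\Omega_u,\,x_u\neq0)$. By Eqn. (11),
$$\mathbb E\,\mathcal E(\mu|P)\le2^{-K}\gamma^{-1}\log(1/\gamma).$$
By Markov's inequality we can fix the matrices so that $\mathcal E(\mu|P)\le C2^{-K}$ and $\sum_u\mu(x_u\ne0)\le6\zeta n'$.

*Information.* Writing $h_2$ for the binary entropy, we obtain $H(\mu)\le n'(h_2(6\zeta)+6\zeta a\Delta\log2)$. This is at most $n'/20$ for large $a$, since $\zeta$ decays exponentially in $a$. Translation by $\mathcal C$ preserves $P$, so every translate of $\mu$ by an element of $\mathcal C$ is a $C2^{-K}$-state. Under the uniform prior, the translates have information at least
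$$\log|\mathcal C|-H(\mu)\ge n'/4\ge\epsilon n/8.\qquad\square$$

**Theorem 6** (Bounded-degree classes: dichotomy). *Let $\mathcal G$ be a class of graphs of bounded degree.*

*(a) Suppose $\mathcal G$ is hyperfinite. For all $v,\gamma$ and $\eta>0$ there are $\delta>0$ and $m$ such that the canonical estimator has $\mathbb ED_n(Q\|\tilde P)\le\eta$ for all $G\in\mathcal G$ and $Q\in\mathcal Q_G(\delta)$.*

*(b) Suppose $\mathcal G$ is not hyperfinite. There are $v,\gamma$ and $c>0$ such that, for every $\delta>0$, arbitrarily large $G\in\mathcal G$ satisfy*
$$\mathrm{Err}_G(\delta,\lfloor e^{cn}\rfloor)\ge c\qquad\text{and}\qquad\mathrm{App}_G(\delta,\lfloor cn\rfloor)\ge c.$$

*Proof.* Part (a) follows from Theorem 3. In part (b), there is an $\epsilon$ such that for every $K$ some $G\in\mathcal G$ is not $(\epsilon,K)$-separable. Such a graph has more than $K$ vertices. Apply Theorems 5 and 4. □

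Bounded-degree expanders are not $(\epsilon,\lfloor n/2\rfloor)$-separable for a small constant $\epsilon$. On them, part (b) holds with $\delta=2^{-\Omega(n)}$. In particular, the sums over missed canonical factors in the bounds of Abbeel et al. cannot be replaced by $n$ times any vanishing function of the defect, whatever algorithm is used.

## 5 Grids

Let $G$ now be the nearest-neighbor graph on a $d$-dimensional cube with $n$ sites.

**Theorem 7** (Grids: optimal rate). *For each $d\ge2$ there are $v,\gamma$ and $c,C,\delta_0>0$ with the following property. Let $\exp(-cn^{1-1/d})\le\delta\le\delta_0$, and put $\rho=(\log\frac1\delta)^{-1/(d-1)}$. Then*
$$c\rho\le\mathrm{Err}_G(\delta,m)\le C\rho\qquad\text{for }1/\delta\le m\le e^{c\rho n},$$
$$c\rho\le\mathrm{App}_G(\delta,k)\le C\rho\qquad\text{for }2\le k\le n\text{ with }k\log(env/k)\le c\rho n.$$
*The canonical estimator attains both upper bounds. These hold for every $v$ and $\gamma$, with constants depending on them.*

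The lower bounds rest on the following construction.

**Proposition 8.** *For each $d\ge2$ there are $v,\gamma$ such that the following holds for all sufficiently large powers of two $L$. Put $N=L^{d-1}$. Some Gibbs distribution on the box $\{0,\dots,L-1\}^d$ has a family of $e^{-N}\log(1/\gamma)$-states with information at least $N/8$.*

*Proof of Theorem 7.* Deleting the sites with a coordinate congruent to $-1$ modulo $L$ shows that $G$ is $(d/L,L^d,dL^{d-1})$-separable. Theorem 3, with $L$ a small multiple of $1/\rho$, gives expected error $O(\rho)$. Both upper bounds follow.

For the lower bounds, let $L$ be the least power of two with $e^{-L^{d-1}}\log(1/\gamma)\le\delta$. Then $L=O(1/\rho)$, and $L\le n^{1/d}$ if $c$ is small. Place at least $n/(2L)^d$ disjoint boxes in the grid. Use Proposition 8 independently in each box, and make the other variables independent and uniform. Information adds over the boxes, so
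$$\mathrm{Cap}_G(\delta)\ge2^{-d-3}/L.$$
Now apply Theorem 4. Its $O(\log n)$ terms are negligible, because $\rho n\ge n^{1-1/d}$ and a small $\delta_0$ forces $n$ to be large. □

To prove Proposition 8, we lay out an expander code of length $N$ along $O(N)$ straight wires. The difficulty is that $\gamma$ is fixed, so a typical wire is broken in a constant fraction of its positions. There is no room to thicken the wires by more than a constant factor. We instead protect them jointly, with sparse parity checks at a sequence of scales.

### 5.1 Checks and Faults

Each variable is a string of boundedly many bits. A *check* is a homogeneous linear equation over $\mathbb F_2$ in the bits of one site or of two adjacent sites. Each site will take part in at most $c_0=c_0(d)$ checks. Let $V(x)$ count the violated checks, and let $P\propto\lambda^{V}$ with $0<\lambda<1$. This is a Gibbs distribution on the box.

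Assign each check to one of its sites. A site is *faulty* if a check assigned to it is violated. Let $F=F(x)$ be the set of faulty sites.

**Lemma 9.** *For every set $S$ of sites, $P(S\subseteq F)\le(c_0\lambda)^{|S|}$.*

*Proof.* By a union bound, it suffices to show that all checks in a given set $T$ are violated with probability at most $\lambda^{|T|}$. For $b\in\{0,1\}$ we have $\lambda^b=\frac{1+\lambda}2+\frac{1-\lambda}2(-1)^b$. The weight contributed by the checks outside $T$ is therefore a nonnegative combination of characters. Its sum over a coset of a subspace is at most its sum over the subspace. The assignments violating all of $T$, if any exist, form a coset of those satisfying all of $T$. They carry the additional factor $\lambda^{|T|}$. □

We sort the faults by scale, in the manner of Gács (2001). Distances are in $\ell_\infty$. The *$r$-components* of a set are obtained by linking points at distance at most $r$. Let $a_0$ be a large power of two depending only on $d$. Put $a_{j+1}=a_j^{30}$, and let $J\ge1$ be the largest index with $a_J\le L$.

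Fix a nonempty set $\mathcal A$ of sites, called *anchors*, and let $E_0=F\cup\mathcal A$. For $0\le j<J$, let $F_j$ be the union of the $a_{j+1}$-components of $E_j$ that contain no anchor and have fewer than $a_j$ points. Put $E_{j+1}=E_j\setminus F_j$. The *core* is $\Gamma=F\cap E_J$. Thus $F$ is the disjoint union of $F_0,\dots,F_{J-1}$ and $\Gamma$. The definition gives the following property.

> **Sparsity.** A set of diameter at most $a_{j+1}$ that meets $F_j$ contains no anchor and fewer than $a_j$ points of $E_j$.

**Lemma 10.** *There is $C_1=C_1(d,a_0)\ge1$ such that, if $C_1c_0\lambda\le\frac12$, then for all $s\ge0$,*
$$P(|\Gamma|\ge s)\le2C_1^{|\mathcal A|}(C_1c_0\lambda)^s.$$

*Proof.* We count the possible sets $E_J$ of size $t$. Let $1\le j\le J$. The removals after $E_j$ delete whole $a_j$-components. So every $a_j$-component of $E_J$ contains an anchor or has at least $a_{j-1}$ points.

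Identify all anchors to a single vertex, and take a minimum spanning tree of $E_J$. By Kruskal's algorithm, at most $t/a_{j-1}$ of its edges are longer than $a_j$. No edge is longer than $a_{J+1}$. The product of the edge lengths is therefore at most $e^{bt}$, where
$$b=\log a_1+\sum_{j\ge1}\frac{\log a_{j+1}}{a_{j-1}}<\infty.$$

Undoing the identification gives a forest rooted at the anchors. It is described by its shape, for which there are at most $4^t$ choices, and by the displacement vectors of its edges. The number of possible sequences of displacements is at most
$$e^{(d+1)bt}\Big(\sum_{z\in\mathbb Z^d\setminus\{0\}}\|z\|_\infty^{-d-1}\Big)^t,$$
and the series converges.

A core of size $s$ is determined by $E_J$, which has at most $s+|\mathcal A|$ points, together with a subset of $\mathcal A$. So there are at most $C_1^{s+|\mathcal A|}$ such cores. Apply Lemma 9 and sum over the size. □

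### 5.2 Protected Wires

A *sheet* is an axis-parallel $L\times L$ square in the box, with one of its two directions distinguished. The lines in that direction are its *wires*, and we call position along a wire *time*. Each site holds one data bit $\xi$ and two auxiliary bits $z_0,z_1$ for the sheet. A check requires the data bits of consecutive sites on a wire to be equal.

For each level $0\le j<J$, write $a=a_j$ and $W=a^2$. Fix a $W\times W$ binary matrix $M_j$ of rank at most $2a\log_2a$ whose kernel has no nonzero vector of weight less than $a$. There are fewer than $W^a$ such vectors to exclude. So a random matrix with $a\log_2W$ rows, padded with zero rows, works with positive probability.

Group the wires into *bands* of $W$ consecutive wires. The level-$j$ *checkpoints* of band number $b$ are the rectangles
$$\text{band }b\ \times\ [\tau a^{13},\ \tau a^{13}+a^6),\qquad0\le\tau<L/a^{13},\quad\tau\equiv b\pmod{a^{11}}.$$
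Each has $a^8$ sites. They recur along a band with period $a^{24}$, and any two level-$j$ checkpoints of the sheet are more than $a^{12}$ apart. Let $B_j$ be their union.

A site of a checkpoint is *active* for it if the site lies in no checkpoint of lower level. Each site is active for at most one checkpoint of the sheet. This keeps the alphabet bounded.

Divide a level-$j$ checkpoint into $W^2$ square *windows* of side $W$, numbered from $0$ in time order. For $0\le k\le W^2$, *patch* $k$ is the union of windows $k-1$ and $k$, as far as these exist. Patch $k$ uses the bit $z_{k\bmod2}$. We impose the following checks.

1. Adjacent active sites of a patch agree on the bit of that patch.
2. If $W$ divides $k$, the bit of patch $k$ is zero at all its active sites.
3. In window $k=rW+i$, where $0\le r,i<W$, each active site on wire $i$ of the band satisfies $z_0+z_1=M_j(r,i)\,\xi$.

Thus the patches accumulate the parity checks of $M_j$, one term at a time.

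**Proposition 11.** *(a) Suppose that $u\in\mathbb F_2^L$ lies in $\ker M_j$ on every level-$j$ band, for every $j<J$. Then some assignment satisfies all checks of the sheet and has data bit $u_i$ throughout wire $i$.*

*(b) For every assignment, if a wire does not meet $\Gamma$, then its data bit is the same at all anchors on it.*

The proof needs a geometric lemma. Call a site of the sheet *$j$-safe* if it is more than $a_l^{26}$ away from $F_l$ for all $l<j$. Call it *$j$-clear* if it is also more than $a_l^{10}$ away from $B_l$ for all $l<j$. By sparsity, anchors are $J$-safe. Let $O_j$ be the part of $\bigcup_{l<j}(B_l\cup F_l)$ in the sheet.

**Lemma 12.** *Let $j<J$. Any $a_j$ consecutive sites of a wire include a $j$-clear site. In a rectangle of the sheet with both sides longer than $a_j$, any two $j$-clear sites are joined by a nearest-neighbor path within the rectangle that avoids $O_j$.*

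*Proof.* Let $l<j$ and $a=a_l$. Cut the given sites into runs of length $a^{12}/2$. The $a^{10}$-neighborhood of a run meets at most one level-$l$ checkpoint, which excludes at most $3a^{10}$ of its sites. Next cut the sites into runs of length $a^{30}/2$. By sparsity, the $a^{26}$-neighborhood of a run contains fewer than $a$ points of $F_l$. Each excludes at most $3a^{26}$ sites. The total excluded fraction is at most $\sum_l(6a_l^{-2}+6a_l^{-3})<1$, which proves the first claim.

Call a set *star-connected* if it is connected when diagonal steps are allowed. Its *width* is the number of sites on the longer side of its bounding rectangle. We use the following observation. Suppose that star-connected subsets of $O$ have width at most $w$, and that every set of width $(s+1)(w+1)$ has at most $s$ points of $O'$. Then star-connected subsets of $O\cup O'$ have width less than $(s+1)(w+1)$. Otherwise there would be a self-avoiding path of exactly that width. It would consist of at most $s$ points of $O'$ and at most $s+1$ pieces in $O$, giving width at most $(s+1)w+s$.

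Starting from $O_0=\emptyset$, this observation gives the following bounds inductively, with $a=a_l$:

| Set | Width of its star-connected subsets |
|---|---|
| $O_l$ | at most $a$ |
| $O_l\cup B_l$ | at most $(a^8+1)(a+1)\le a^{10}$ |
| $O_{l+1}$ | at most $(a+1)(a^{10}+1)\le a^{12}$ |

If a set of sites separates two other sites of a rectangle, then some star-connected subset of it does too (Timár, 2013). Suppose that such a subset $Z\subseteq O_j$ separates two $j$-clear sites. Consider the first set containing $Z$ in the chain
$$O_0\cup B_0\subseteq O_1\subseteq O_1\cup B_1\subseteq\cdots\subseteq O_j.$$
For some $l<j$, either $Z$ meets $B_l$ and has width at most $a_l^{10}$, or it meets $F_l$ and has width at most $a_l^{12}$. In both cases its bounding rectangle contains no $j$-clear site and has sides at most $a_j$. Removing that rectangle leaves the larger rectangle connected, a contradiction. □

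*Proof of Proposition 11.* For (a), give patch $rW+i$ the value $\sum_{i'<i}M_j(r,i')u_{i'}$, with wires numbered within the band. Give the last patch and all unused bits the value zero. The checks hold because each full row sum is zero.

For (b), we prove the following claim by induction on $j$. The case $j=J$ gives the result.

> If the closed segment between two $j$-safe sites of a wire avoids $F\cap E_j$, then their data bits agree.

For $j=0$, all equality checks on the segment hold. Now assume the claim for some $j<J$, and put $a=a_j$.

Call a level-$j$ checkpoint *clean* if it avoids $E_j$. By the claim and Lemma 12, each wire $i$ of its band has a well-defined value $u_i$ on its $j$-safe sites inside the checkpoint. Call $u$ the *reading* of the checkpoint.

We show that $M_ju=0$. All faulty or inactive sites of the checkpoint lie in $O_j$. By Lemma 12 and check 1, the bit of patch $k$ has a single value $s_k$ at the $j$-clear sites of the patch. Window $k=rW+i$ contains a $j$-clear site on wire $i$, so check 3 gives
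$$s_k+s_{k+1}=M_j(r,i)u_i.$$
Check 2 gives $s_{rW}=s_{(r+1)W}=0$. Summing over $i$ gives $(M_ju)_r=0$.

Now take two $(j+1)$-safe sites of a wire whose segment avoids $F\cap E_{j+1}$. If the segment also avoids $F\cap E_j$, we are done. Otherwise, each of its points $f\in F\cap E_j$ belongs to $F_j$. Let $U_f$ be the part of the band within time $a^{26}$ of $f$. By safety, $U_f$ lies strictly between the times of the two sites. By sparsity, it contains fewer than $a$ points of $E_j$. It also contains at least $a^2-1$ whole checkpoints on each side of $f$.

Hence the last clean checkpoint before $f$ and the first one after $f$ both lie in $U_f$. By the induction hypothesis, their readings can differ only on wires that meet $E_j$ inside $U_f$. There are fewer than $a$ such wires. Both readings lie in $\ker M_j$, so they are equal.

Finally, follow the wire from the first site to the second, through all clean checkpoints lying between them. In each gap that avoids $F\cap E_j$, the value is preserved by the induction hypothesis. In every other gap it is preserved by the preceding paragraph. □

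### 5.3 Storing an Expander Code

We use the standard existence result for expander codes (Sipser & Spielman, 1996). There are absolute constants $\Delta_0$ and $\alpha>0$ such that, for all large even $N$, some binary $\frac N2\times N$ matrix $\Phi$ has at most $\Delta_0$ ones in each row and column and satisfies
$$|\Phi y|\ge|y|\qquad\text{whenever }|y|\le\alpha N.\tag{12}$$
Here $|\cdot|$ is Hamming weight. We pad $\Phi$ with zero rows to make it square.

*Proof of Proposition 8.* Write sites as $(u,t)$ with $u\in\{0,\dots,L-1\}^{d-1}$. Index the rows and columns of $\Phi$ by the $N$ positions $u$. By König's edge-coloring theorem, there are permutations $\pi_p$ and bits $\beta_{p,r}$ with
$$(\Phi y)_r=\sum_{p=1}^{\Delta_0}\beta_{p,r}\,y_{\pi_p^{-1}(r)}.$$

Every permutation of a product of two finite sets is a composition of three permutations, which alter only the first, only the second, and only the first coordinate (Beneš, 1965). By induction on the dimension, each $\pi_p$ is a composition of $2d-3$ permutations, each altering one fixed coordinate.

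*The layout.* A *layer* consists of $L^{d-2}$ parallel sheets that fill the box and have parallel wires. It has $N$ wires and its own three bits at each site. A layer is *vertical* if its wires run in the $t$ direction. Start with one vertical layer, and let $y(x)\in\mathbb F_2^N$ be its data bits on the face $t=0$.

For each $p$, we attach to this first layer a chain of layers that implements $\pi_p$. For a factor $\sigma$ that alters coordinate $q$, add a connecting layer with wires in direction $q$, and a new vertical layer. Assign to position $u$ the connecting wire through $(u,u_q)$. Different positions receive different wires, and this wire also passes through $(\sigma(u),u_q)$. We impose two *junction checks*:

- At $(u,u_q)$, the data bits of the previous vertical layer and the connecting layer agree.
- At $(\sigma(u),u_q)$, the data bits of the connecting layer and the new vertical layer agree.

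Finally, at $(r,0)$ we impose $\sum_p\beta_{p,r}\xi^{(p)}=0$, where $\xi^{(p)}$ is the data bit of the last layer of chain $p$.

There are $\Lambda=1+2\Delta_0(2d-3)$ layers, so we take $v=2^{3\Lambda}$. The anchors are the junction sites and the sites with $t=0$. There are at most $\Lambda N$ of them.

*Codewords.* Given $y\in\ker\Phi$, the junction checks prescribe a permutation of $y$ as the wire values of each layer. The hypotheses of Proposition 11(a) impose at most
$$\Lambda N\sum_j\frac{2\log_2a_j}{a_j}$$
further linear conditions on $y$. Choose $a_0$ so that this is at most $N/4$. Then there is a subspace $\mathcal C\subseteq\ker\Phi$ of dimension $N/4$ such that each $c\in\mathcal C$ equals $y(x^c)$ for some $x^c$ satisfying all checks. Translation by $x^c$ preserves $P$.

*Small syndromes.* Row $r$ uses one chain of wires for each $p$ with $\beta_{p,r}=1$. Suppose that none of these wires meets $\Gamma$. A faulty anchor always belongs to $\Gamma$, so the junction checks and the final check along these wires hold. Proposition 11(b) then gives $(\Phi y(x))_r=0$. Each site lies on $\Lambda$ wires, and each wire serves at most $\Delta_0$ rows. Thus
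$$|\Phi y(x)|\le\Lambda\Delta_0|\Gamma|.$$
Let $Y=\{y:|\Phi y|\le\alpha N/4\}$. Apply Lemma 10 with $s=\alpha N/(4\Lambda\Delta_0)$. For a sufficiently small $\lambda$, depending only on $d$, it gives
$$P(y(x)\notin Y)\le e^{-2N}.\tag{13}$$

*Clusters.* By Eqn. (12), two points of $Y$ are at Hamming distance either at most $\alpha N/2$ or more than $\alpha N$. The first alternative is therefore an equivalence relation. Nonzero elements of $\mathcal C$ have weight more than $\alpha N$, so $\mathcal C$ acts freely on the classes.

Let $Y_0$ be the union of one class from each orbit. The sets $Y_0+c$, for $c\in\mathcal C$, partition $Y$ and are more than $\alpha N$ apart. They have equal probability under $P$, so $P(y(x)\in Y_0)\ge2^{-N/4-1}$.

*The states.* Put $\theta=e^{-4/\alpha}$ and $\gamma=\lambda^{c_0}\theta/v$. Define
$$\mu(x)\propto P(x)\,\theta^{\max\{0,\ \mathrm{dist}(y(x),Y_0)-1\}}.$$
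Changing one site changes at most one coordinate of $y(x)$. So both $P$ and $\mu$ are $\gamma$-positive.

On $Y\setminus Y_0$, the extra factor is at most $\theta^{\alpha N-1}\le e^{-2N}$. Together with Eqn. (13), this gives, for large $N$,
$$\mu(y(x)\notin Y_0)\le2e^{-2N}\,2^{N/4+1}\le e^{-N}.$$
If $y(x)\in Y_0$, the extra factor equals one at $x$ and at every single-site modification of $x$. At such $x$, all single-variable conditionals of $\mu$ and $P$ agree. Hence $\mathcal E(\mu|P)\le e^{-N}\log(1/\gamma)$.

The same bound holds for the translate of $\mu$ by each $x^c$. One sample from that translate identifies $c$ with error probability at most $e^{-N}$. By Fano's inequality, the uniform family of translates has information at least
$$(1-e^{-N})\tfrac N4\log2-\log2\ge N/8.\qquad\square$$

## 6 Related Work

### 6.1 Markov Networks

The guarantees of Abbeel et al. (2005) for data from the target class have been improved substantially, for example by Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017). Our lower bounds concern data that is only approximately Markov, and they apply to these algorithms as to any other.

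Approximate Hammersley-Clifford theorems are known for chains, both classical and quantum (Kato & Brandão, 2016; Aragonés-Soria et al., 2020). They assume small conditional mutual information between intervals. Kumar et al. (2026) relate long-range conditional mutual information to hardness in a restricted statistical query model. Our hard distributions have a very small blanket defect, and our learners are unrestricted.

The closest work on learning is that of Jayakumar et al. (2024); see also Liu et al. (2024). They show that a metastable distribution has nearly the conditionals of the underlying Gibbs distribution, although the two may be far apart in KL-divergence. They also observe that mixtures remain metastable, as in our Proposition 1. Their aim is to recover the underlying model. We ask whether the distribution of the data can be approximated by any model. We are not aware of an earlier characterization of the graphs on which this is possible, or of an earlier sharp rate on grids.

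The use of functional inequalities to pass from local to global estimation error appears in Koehler et al. (2023). The term hyperfinite is used here in the sense of Elek (2007).

### 6.2 Codes and Metastability

Codes on expanders are known to have exponentially many long-lived states (Hong et al., 2024; Placke et al., 2025). The clustering of small-syndrome words in Section 5.3 is a standard argument, used for example by Anshu et al. (2023). Theorem 5 obtains such states on every graph that lacks small separators. Its use of generic linear maps follows an idea from cellular automata on nonamenable groups (Bartholdi & Kielak, 2019).

Baspin (2023) and Lin et al. (2023) embed good codes in a grid by subdividing their edges, and our layout follows this idea. Lin et al. obtain dimension and energy barrier of order $L^{d-1}$. An energy barrier alone does not imply Proposition 8, because it ignores the entropy of the fault positions.

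Balasubramanian et al. (2026) give a two-dimensional model with $\exp(n^{\eta})$ thermally and perturbatively stable states for some $\eta>0$. Yuan (2026) gives almost optimal self-correcting quantum memories in dimension at least three. Theorem 7 needs both the information and the logarithm of the inverse defect to be of order $L^{d-1}$, with only constant losses. Hierarchical protection against noise, and the decomposition of faults into sparse levels, are due to Gács (2001).

## 7 Discussion

We have determined when approximate Markov blankets are enough for learning. On hyperfinite classes, the canonical estimator degrades gracefully in terms of the conditional entropies alone. On all other bounded-degree classes, there are alphabets and positivity bounds for which no learner does. On grids, the closed-form estimator is optimal up to a constant factor.

Our lower bounds use a large constant alphabet and a small constant $\gamma$. They transfer to binary factor graphs of bounded connectivity, by treating each bit as a variable. This preserves positivity, and by the chain rule the quantity $\mathcal E_i$ for a bit is at most that of its site. We do not know whether the grid rate is already attained with one binary variable per site and nearest-neighbor blankets. Nor have we determined how small $\gamma$ must be for the logarithmic rate to appear.

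## References

Abbeel, P., Koller, D., & Ng, A. Y. (2005). Learning factor graphs in polynomial time & sample complexity. *Proc. UAI*. arXiv:1207.1366.

Anshu, A., Breuckmann, N. P., & Nirkhe, C. (2023). NLTS Hamiltonians from good quantum codes. *Proc. STOC*.

Aragonés-Soria, Y., Åberg, J., Park, C.-Y., & Kastoryano, M. J. (2020). Classical restrictions of generic matrix product states are quasi-locally Gibbsian. arXiv:2010.11643.

Balasubramanian, S., Davydova, M., Lin, T.-C., & Thorngren, R. (2026). A thermally and perturbatively stable classical spin model in two dimensions. arXiv:2610.22548.

Bartholdi, L., & Kielak, D. (2019). Amenability of groups is characterized by Myhill's theorem. *Journal of the European Mathematical Society*.

Baspin, N. (2023). On combinatorial structures in linear codes. arXiv preprint.

Beneš, V. E. (1965). *Mathematical theory of connecting networks and telephone traffic*. Academic Press.

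Berger, N., Kenyon, C., Mossel, E., & Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Proc. STOC*.

Elek, G. (2007). The combinatorial cost. *L'Enseignement Mathématique*.

Gács, P. (2001). Reliable cellular automata with self-organization. *Journal of Statistical Physics*.

Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Transactions on Information Theory*.

Hong, Y., Guo, J., & Lucas, A. (2024). Quantum memory at nonzero temperature in a thermodynamically trivial system. arXiv:2403.10599.

Jayakumar, A., Lokhov, A. Y., Misra, S., & Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

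Kato, K., & Brandão, F. G. S. L. (2016). Quantum approximate Markov chains are thermal. arXiv:1609.06636.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. *Proc. FOCS*.

Koehler, F., Heckett, A., & Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. *Proc. ICLR*.

Kumar, T. A., Zou, Y., Negari, A.-R., Melko, R. G., & Hsieh, T. H. (2026). Unlearnable phases of matter. arXiv:2602.11262.

Lin, T.-C., Wills, A., & Hsieh, M.-H. (2023). Optimal geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., & Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *Proc. FOCS*.

Placke, B., Sommers, G. M., Breuckmann, N. P., Rakovszky, T., & Khemani, V. (2025). Expansion creates spin-glass order in finite-connectivity models: A rigorous and intuitive approach from the theory of LDPC codes. arXiv:2507.13342.

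Sipser, M., & Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*.

Timár, Á. (2013). Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*.

Vuffray, M., Misra, S., Lokhov, A. Y., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. *NIPS 29*.

Yuan, A. C. (2026). Almost optimal self-correcting quantum memories in $D\ge3$ dimensions. arXiv:2612.02133.
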